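# Finite-Time Behavior of Simulated Annealing for Placement: A Worst-Case Bound on the Mean Wire Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated Annealing by pair exchanges is analyzed for the placement of $n$ equal cells on a square grid of $n$ sites, with half-perimeter wire length as the cost. The chip has side 1 and the nets at each cell have total weight at most 1. The netlist is otherwise arbitrary. Suppose that the least cost is $\varepsilon n$. We prove that annealing from a uniformly random placement, with a schedule that does not depend on the netlist, reaches within $n^8$ moves a mean cost of $O(nt\log^2(2/t))$, where $t=\max(\varepsilon^{1/4},n^{-1/10})$. Similar bounds hold in every dimension. In dimension one we also exhibit netlists with small $\varepsilon$ that have local minima whose cost and depth are both linear in $n$. The proof follows the mean cost directly and makes no assumption on mixing.

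## 1. Introduction

The placement of integrated circuits is one of the problems for which Simulated Annealing was introduced [1], and it was the algorithm's first major practical success [2]. The long running times seen in this application motivated the analysis of Mitra, Romeo and Sangiovanni-Vincentelli [3]. They proved convergence to the optimum under the schedule

$$T_m=\gamma/\log(m+m_0+1),\qquad \gamma\ge rL, \tag{1.1}$$

where $r$ is the radius of the graph of moves and $L$ bounds the change of cost in one move. For pair exchanges of $n$ cells we have $r=n-1$, and the exponent in their rate of convergence is exponentially small in $n$. Hajek's sharp condition [4] replaces $rL$ by the depth of the deepest non-global local minimum, which can also be linear in $n$.

Ref. 3 closes by asking for an analysis of the mean cost, for faster schedules, and for the use of special properties of the cost function. We carry out these three tasks together for placement. Let the cells fill a grid in the unit cube of dimension $D$, and let the nets at each cell have total weight at most 1. Write the least cost as $\varepsilon n$, with $\varepsilon\le1$. We prove that, from a uniformly random start, the schedule $1/T_m=1+mn^{-7}$ gives

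$$\mathbb E\,c(X_m)\le C\,n\,t\log^2(2/t),\qquad t=\max\{\varepsilon^{D/(3D+2)},\,n^{-1/(5D)}\}, \tag{1.2}$$

for all $m\ge n^7/t$. Here $X_m$ is the placement at time $m$, and $C$ depends only on $D$.

When the total net weight is of order $n$, a random placement has cost of order $n$. So (1.2) says that *whenever some placement has wires that are short on the scale of the chip, annealing finds such a placement in polynomial time.* Nets may have any number of pins, and no planarity, randomness or expansion of the netlist is assumed. The case $D=1$ includes minimum linear arrangement. The bound is not a constant-factor approximation, and we do not claim that its exponents are sharp.

The idea comes from the diffusion on $[0,1]$ with generator $f\mapsto(z(1-z)f')'$. It preserves the uniform law, while its drift $1-2z$ draws together any two points driven by the same noise. A netlist with a good placement can be divided into many small modules joined by few nets. If each module is driven by its own noise, then the modules contract and the chip stays uniformly filled. Long wires therefore make a placement unstable against a collective motion of the cells. We build this motion from pair exchanges and show that the annealer cannot stay near such an instability.

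Earlier polynomial-time analyses treat fractal model landscapes inspired by placement [5], matchings [6], spanning trees [7] and planted bisections [8]. For independent sets there are strong negative results [9]. Recent works [10–12] give conditions under which annealing follows the Gibbs distribution, which we do not require. We know of no earlier nontrivial worst-case bound on the wire length that annealing reaches in polynomial time.

The closest work in method is that of Liu, Mohanty, Raghavendra, Rajaraman and Wu [13]. They obtain guarantees for slowly mixing chains from the smallness of entropy production, a device that goes back to Holley [14]. Our second-order inequality is in the spirit of the Bochner identities of [15]. An inequality is integrated along a cooling schedule, for a different algorithm, in [16]. Contraction under common noise [17] and shifted grids [18] are standard. The new step is the contraction of nets by exchanges in Section 4. The only outside result used in the proofs is Pinsker's inequality.

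## 2. Preliminaries

Fix $D\ge1$ and let $n=s^D$ with $s\ge2$. The *sites* are the centers of the $n$ cubes of side $1/s$ that tile $[0,1]^D$. A *placement* $x$ is a bijection from $n$ cells to the sites. A *net* $e$ is a set of at least two cells, called its *pins*, and has a weight $w_e\ge0$. We normalize the weights so that

$$\sum_{e\ni i}w_e\le1\quad\text{for every cell } i. \tag{2.1}$$

Cells in no net may be used to represent empty sites. The cost is

$$c(x)=\sum_{d=1}^D c^{(d)}(x),\qquad c^{(d)}(x)=\sum_e w_e\Big(\max_{i\in e}x_i^{d}-\min_{i\in e}x_i^{d}\Big).$$

Its minimum is $\varepsilon n$. An *exchange* $\tau=\{a,p\}$ is a pair of sites, and $\tau x$ is obtained by swapping their occupants. Write $\Delta_\tau f(x)=f(\tau x)-f(x)$. By (2.1),

$$\sum_e w_e|e|\le n,\qquad 0\le c\le Dn/2,\qquad |\Delta_\tau c|\le2\|a-p\|_1. \tag{2.2}$$

The exchange is *$T$-short* if $\|a-p\|_\infty\le T$.

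The temperatures $T_m>0$ are nonincreasing, and $\beta_m=1/T_m$. At time $m$ an exchange $\tau$ is generated with probability $g_m(\tau)$, independently of the current placement. It is accepted with probability $\min(1,e^{-\beta_m\Delta_\tau c})$. We assume throughout that

$$g_m(\tau)\ge n^{-2}\quad\text{for every $T_m$-short }\tau. \tag{2.3}$$

This holds for uniform generation. It also holds for a range limiter that chooses uniformly among the exchanges within a range of at least $T_m$. The transition matrix $P_m$ is reversible with respect to $\pi_m\propto e^{-\beta_mc}$. We write $\nu_m$ for the law of $X_m$.

**Definition 2.1.** Let $0<T\le1$. The schedule is *slow down to $T$* if $T_0\ge1$ and $\beta_{m+1}-\beta_m\le n^{-7}$ whenever $T_m>T$.

**Definition 2.2.** A *$(\delta,\eta)$-partition* divides the cells into *modules* of at most $\delta n$ cells each, so that the *cut* nets, those not contained in a module, have total weight at most $\eta n$.

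The partition is used only in the analysis. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $D$.

## 3. Nearly Balanced Distributions and Their Properties

In this section and the next we fix a temperature $T=1/\beta$, a $(\delta,\eta)$-partition, and an arbitrary distribution $\nu$ on placements, with expectation $\mathbb E$. Until Theorem 4.1 we assume

$$C_0\le\beta\le s^{1/5},\qquad \theta:=\delta\beta^D\le1,$$

where $C_0$ is a large constant. Put $k=\lceil sT^3\rceil$ and $h=k/s$. Then

$$T^3\le h\le2T^3,\qquad 1/k\le T^2,\qquad 1/(kh)\le\beta. \tag{3.1}$$

We write $z_a$ for the first coordinate of site $a$, and $z_i$ for that of the site of cell $i$. A *row* is a maximal set of sites that differ only in the first coordinate.

### 3.1 The Imbalance

The departure of $\nu$ from detailed balance is measured by

$$\xi=\xi_T(\nu)=\sum_{\tau\ T\text{-short}}\ \sum_x\big|\nu(\tau x)-\nu(x)e^{-\beta\Delta_\tau c(x)}\big|.$$

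If $G(x,\tau)$ vanishes unless $\tau$ is short, the substitution $x\mapsto\tau x$ gives

$$\Big|\mathbb E\sum_\tau G(\tau x,\tau)-\mathbb E\sum_\tau e^{-\beta\Delta_\tau c}\,G(x,\tau)\Big|\le\xi\max|G|. \tag{3.2}$$

For short exchanges, $|\beta\Delta_\tau c|\le2D$. Everything we need to know about $\nu$ will follow from (3.2).

### 3.2 Crowding at the End of a Net

For a net $e$ put

$$M=\max_{i\in e}z_i,\qquad N=\#\{i\in e:z_i\ge M-6h\},\qquad R=\{M\le1-T/2\}.$$

**Proposition 3.1.** For every net,

$$\mathbb E[(N-1)1_R]\le C(\beta h+\xi),\qquad \mathbb E[(N-1)(N-2)1_R]\le C\big((\beta h)^2+|e|\xi\big).$$

*Proof.* Rank the pins by decreasing $z$, breaking ties in a fixed way. Let $M_2$ be the coordinate of the pin of rank 2, and put

$$N'=\#\{i\in e:z_i\ge M_2-6h\}-2,\qquad R'=\{M_2\le1-T/2,\ M>M_2+T/8\}.$$

From $x\in R$, allow any of the $N-1$ pins of rank at least 2 with $z_i\ge M-6h$ to be exchanged to a site of its row with coordinate in $(M+T/8,M+T/4]$. There are at least $Ts/16$ such sites. None holds a pin of $e$, and all these exchanges are short.

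The resulting placement $x'$ lies in $R'$ and has $N'(x')=N(x)-2$. A given $x'$ arises from at most $6k+1$ allowed exchanges, since the moved pin is its top pin and came from the same row with coordinate in $[M_2(x')-6h,M_2(x')]$.

For $f\ge0$, apply (3.2) to $G(x',\tau)=f(N'(x'))\,1\{\tau\text{ is allowed at }\tau x'\}$. This gives

$$\frac{Ts}{16}\,\mathbb E[(N-1)f(N-2)1_R]\le Ck\,\mathbb E[f(N')1_{R'}]+\xi\max_{0\le j\le|e|}f(j).$$

Since $k/(Ts)=\beta h$, the choice $f=1$ proves the first bound.

For the second bound take $f(j)=\max(j,0)$. It remains to show that $\mathbb E[N'1_{R'}]\le C(\beta h+\xi)$. From $x\in R'$, allow any of the $N'$ pins of rank at least 3 with $z_i\ge M_2-6h$ to move along its row into $(M_2,M_2+T/8]$, where there is no pin. The moved pin then has rank 2, and the pin of rank 3 has the old coordinate $M_2$. So there are again at most $6k+1$ ways back, and (3.2) applies as before. □

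### 3.3 Mixing of Modules

Let $S_{pq}(x)$ be 1 if the occupants of sites $p$ and $q$ belong to the same module, and 0 otherwise. Put $\theta_e=1$ if $e$ is cut and $\theta_e=\theta$ if it is not.

**Proposition 3.2.** Let a number $I\in[0,1]$ and sites $p,q$ be functions of the positions of the pins of $e$. Suppose that, when $I>0$, we have $p\ne q$ and $q$ holds no pin of $e$.

(i) We have $\mathbb E[IS_{pq}]\le C\theta_e\,\mathbb EI+C\xi$.

(ii) Let $q'$ be another site with the properties required of $q$, and let $\|q-q'\|_1\le4h$ when $I>0$. Then $|\mathbb E[I(S_{pq}-S_{pq'})]|\le C\beta h\,\theta_e+C\xi$.

*Proof.* An exchange of two sites without pins of $e$ changes none of $I,p,q,q'$.

(i) We may assume that $e$ is uncut and $\theta\le1/6$, since otherwise the claim is trivial. Let $Q$ be the set of sites within sup-distance $T$ of $q$, other than $p$, $q$ and the sites of the pins. Since $2\le|e|\le\delta n$,

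$$|Q|\ge T^Dn-\delta n-2\ge T^Dn/2.$$

Let $G(x,\{q,u\})=IS_{pu}$ for $u\in Q$, and let $G=0$ otherwise. Then $\sum_\tau G(\tau x,\tau)=|Q|\,IS_{pq}$, while $\sum_\tau G(x,\tau)\le\delta nI$. The claim follows from (3.2).

(ii) We may replace $I$ by $I\,1\{q\neq q'\}$. Apply (3.2) to $G(x,\tau)=IS_{pq}1\{\tau=\{q,q'\}\}$, for which $\sum_\tau G(\tau x,\tau)=IS_{pq'}$. For this exchange $|e^{-\beta\Delta_\tau c}-1|\le C\beta h$. Now use (i). □

## 4. A Collective Motion That Shortens the Nets

We define a signed combination $A$ of exchanges, which plays the role of a derivative along a motion of all the cells. Section 4.2 shows that near balance prevents $\mathbb EA^2c$ from being very negative. Section 4.3 shows that, on average over the choice of the motion, it is close to $-2\mathbb Ec^{(1)}$.

### 4.1 Construction

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. With $y=z(1-z)$, put

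$$\psi(z)=\sqrt y\,\chi(y/T),$$

and extend $\psi$ by zero outside $[0,1]$. It vanishes outside $[T,1-T]$ and satisfies

$$|\psi^{(j)}(z)|\le C(y+T)^{1/2-j},\qquad j=0,1,2,\quad 0\le z\le1. \tag{4.1}$$

In particular, $(\psi^2)'$ is bounded. It equals $1-2z$ on $[4T,1-4T]$.

Let $\kappa(u)=\operatorname{sign}(u)/(h(k+1))$ for $u\in\{\pm1/s,\dots,\pm k/s\}$, and let $\kappa(u)=0$ otherwise. Then $\kappa$ is odd and $\sum_u u\kappa(u)=1$. For sites in the same row put

$$v(a,p)=\psi\Big(\frac{z_a+z_p}2\Big)\kappa(z_p-z_a),\qquad \rho(a,p)=v(a,p)(z_p-z_a).$$

Both are zero for sites in different rows. The kernel $v$ is antisymmetric, $\rho$ is symmetric, and

$$|v|\le\frac1{kh},\qquad \sum_p|v(a,p)|\le\frac2h,\qquad 0\le\rho\le\frac1k. \tag{4.2}$$

Because $\psi$ vanishes near the ends of a row, $\sum_pv(a,p)=V(z_a)$ and $\sum_p\rho(a,p)=\Psi(z_a)$, where

$$V(z)=\sum_u\kappa(u)\psi(z+u/2),\qquad \Psi(z)=\sum_uu\kappa(u)\psi(z+u/2).$$

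By Taylor's formula and (4.1),

$$|V-\psi'/2|+|\Psi-\psi|+|\Psi'-\psi'|\le Ch\beta^{3/2},\qquad |V'|\le C(y+T)^{-3/2}. \tag{4.3}$$

Give each module a sign $\pm1$, and let $\varphi_a(x)$ be the sign of the module of the cell at $a$. Define

$$F(x,\{a,p\})=v(a,p)(\varphi_a-\varphi_p),\qquad Af(x)=\sum_\tau F(x,\tau)\,\Delta_\tau f(x).$$

Note that $F(\tau x,\tau)=-F(x,\tau)$. Roughly, $A$ moves a cell at $a$ with velocity $\varphi_a\psi(z_a)$. Angle brackets denote the average over independent uniform signs, so that $\langle\varphi_p\varphi_q\rangle=S_{pq}$.

Only exchanges of length at most $h$ within a row occur in $A$. Call a pin of $e$ *leading* at $x$ if $z_i\ge M-4h$. After at most two such exchanges, the maximum over $e$ is still attained at one of these pins. Hence, in computing $A^2M(x)$, we may replace $M$ by the maximum over the pins that are leading at $x$.

**Proposition 4.1.** For every net, placement and choice of signs, both

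$$\sum_{\tau\cap\sigma=\emptyset}|F(x,\tau)F(x,\sigma)\,\Delta_\tau\Delta_\sigma M|\qquad\text{and}\qquad|A^2M|$$

are at most $CN^21_R/h$.

*Proof.* For disjoint $\tau,\sigma$ the mixed difference is at most $2h$ in absolute value. It vanishes unless each exchange contains the site of a leading pin. There are at most $N$ leading pins, so (4.2) bounds the first sum by $CN^2/h$. Next,

$$A^2M=\sum_{\tau,\sigma}F(x,\tau)\big[F(\tau x,\sigma)\Delta_\sigma M(\tau x)-F(x,\sigma)\Delta_\sigma M(x)\big].$$

For disjoint pairs $F(\tau x,\sigma)=F(x,\sigma)$, so these have just been bounded. An intersecting pair contributes only if $\tau\cup\sigma$ contains the site of a leading pin. By (4.2), such pairs give at most $CNh^{-2}\cdot h$. Outside $R$, all the sites involved have $z>1-T$, where $v$ vanishes. □

The reflection $z\mapsto1-z$ preserves $\psi$ and changes $A$ into $-A$. Hence every statement about the right end of a net has a counterpart for its left end.

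### 4.2 A Second-Order Inequality

**Proposition 4.2.** For every choice of signs,

$$-\mathbb EA^2c\le Cn\,(T\log\beta+\beta\xi).$$

*Proof.* Put $\lambda=\lambda(x,\tau)=\tanh(\beta\Delta_\tau c/2)$. Then $e^{-\beta\Delta_\tau c}(1+\lambda)=1-\lambda$. Suppose that $H$ is supported on short exchanges and that $H(\tau x,\tau)=-H(x,\tau)$. Applying (3.2) to $G=(1+\lambda)H$ gives

$$\Big|\mathbb E\sum_\tau(1-\lambda)H\Big|\le\xi\max|H|. \tag{4.4}$$

For a function $\zeta$ on $[-2h,2h]$ write $Y_\zeta=\sum_\sigma F(x,\sigma)\zeta(\Delta_\sigma c)$. Let $\zeta_1(u)=\tanh(\beta u/2)$, and define

$$Z_0=\sum_\tau F=\sum_a\varphi_aV(z_a),\qquad Z=\sum_\tau(1-\lambda)F=Z_0-Y_{\zeta_1}.$$

Take $H=F\cdot\big(2Z+(1+\lambda)\Delta_\tau Z\big)$. The second factor equals $Z(x)+Z(\tau x)+\lambda\Delta_\tau Z$, which is unchanged by $x\mapsto\tau x$. So (4.4) applies.

We have $|F|\le2\beta$, and $|\lambda|\le\beta h$ on the support of $F$. Hence $|Z|\le Cn\beta$, by (4.1)–(4.3). Therefore

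$$2\,\mathbb EZ^2+\mathbb E\sum_\tau(1-\lambda^2)F\,\Delta_\tau Z\le Cn\beta^2\xi. \tag{4.5}$$

We discard the nonnegative first term. With $\zeta_2(u)=\beta u/2-\zeta_1(u)$, the sum in the second term is

$$-\frac\beta2A^2c+\sum_\tau(1-\lambda^2)F\,\Delta_\tau Z_0+AY_{\zeta_2}+\sum_\tau\lambda^2F\,\Delta_\tau Y_{\zeta_1}. \tag{4.6}$$

For $\tau=\{a,p\}$ we have $\Delta_\tau Z_0=(\varphi_a-\varphi_p)(V(z_p)-V(z_a))$. The quantity $y+T$ changes by a bounded factor over distances $O(h)$. So by (4.1) and (4.3), the second term of (4.6) has absolute value at most

$$C\sum_a\frac1{z_a(1-z_a)+T}\le Cn\log\beta.$$

For the last two terms we claim that, if $\zeta(0)=0$, then

$$\mathbb E\sum_\tau|F|\,|\Delta_\tau Y_\zeta|\le C\operatorname{Lip}(\zeta)\,n(1+\xi)/h. \tag{4.7}$$

Expand $Y_\zeta$ as a sum over $\sigma$. By (4.2), intersecting pairs $\tau,\sigma$ contribute at most $C(n/h^2)\cdot h\operatorname{Lip}(\zeta)$. A disjoint pair contributes at most

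$$\operatorname{Lip}(\zeta)\,|F(x,\tau)F(x,\sigma)\,\Delta_\tau\Delta_\sigma c^{(1)}|.$$

Apply Proposition 4.1 to both ends of every net. Proposition 3.1 gives $\mathbb E[N^21_R]\le C(1+|e|\xi)$, and (4.7) follows from $\sum_ew_e|e|\le n$.

Finally, $\operatorname{Lip}(\zeta_1)\le\beta$, $\operatorname{Lip}(\zeta_2)\le\beta^3h^2$ and $\lambda^2\le\beta^2h^2$. So the last two terms of (4.6) have expectation $O(n\beta^3h(1+\xi))=O(n(1+\xi))$. Insert these bounds in (4.5) and divide by $\beta/2$. □

### 4.3 Contraction of a Net

**Proposition 4.3.** For every net,

$$\big|\mathbb E\langle A^2M\rangle-\mathbb E(\psi^2)'(M)\big|\le C\big(T+\beta\theta_e+|e|\beta^3\xi\big). \tag{4.8}$$

The same holds with $M$ replaced by $\min_{i\in e}z_i$.

*Proof.* The statement for the minimum follows by reflection. Both $A^2M$ and $(\psi^2)'(M)$ vanish outside $R$. We divide $R$ into three events, each determined by the positions of the pins.

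*Case 1: there is exactly one leading pin.* Let it be cell $i$, at site $a$. Then $A^2M=A^2z_i$. We may assume $z_a\ge T/2$, since otherwise both quantities vanish. By definition,

$$Az_i=\sum_p\rho(a,p)(\varphi_a-\varphi_p).$$

The exchange $\{a,p\}$ changes this by $\sum_{q\ne a,p}(\rho(p,q)-\rho(a,q))(\varphi_a-\varphi_q)$. An exchange $\{p,q\}$ not containing $a$ changes it by $(\rho(a,p)-\rho(a,q))(\varphi_p-\varphi_q)$. Multiplying by $F$ and averaging over the signs gives the exact formula

$$\begin{aligned}\langle A^2z_i\rangle={}&\sum_{p,q}v(a,p)\big(\rho(p,q)-\rho(a,q)\big)\,(1-S_{ap}-S_{aq}+S_{pq})\\&+\sum_{p,q}2\rho(a,p)v(p,q)\,(1-S_{pq}).\end{aligned} \tag{4.9}$$

The sums are over ordered pairs of distinct sites other than $a$. Only sites in the row of $a$ within distance $2h$ contribute, and they hold no pin of $e$.

Let $J_1$ and $J_2$ be the two sums with every $S$ set to zero. By the symmetry of $\rho$ and (4.3),

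$$J_1=\sum_pv(a,p)\big(\Psi(z_p)-\Psi(z_a)\big)=\psi\psi'(z_a)+O(T).$$

By the antisymmetry of $v$,

$$J_2=2\sum_p\rho(a,p)V(z_p)+2\sum_uu\kappa(u)^2\psi^2(z_a+u/2).$$

The first part is $\psi\psi'(z_a)+O(T)$. The second is $O(\sum_uu^2\kappa(u)^2)=O(1/k)$, because $u\kappa(u)^2$ is odd and $(\psi^2)'$ is bounded. Thus $J_1$ and $J_2$ are bounded, and

$$J_1+J_2=(\psi^2)'(M)+O(T).$$

It remains to treat the terms of (4.9) that contain $S$. Index them by the offsets of $p$ and $q$ from $a$. There are $O(k^2)$ of them. Each has a coefficient that depends only on $a$ and is $O(1/(k^2h))$.

Let $a^+$ and $a^-$ be the neighbors of $a$ in its row. Replace $S_{ap}$ and $S_{aq}$ by $S_{aa^+}$, and replace $S_{pq}$ by $S_{a^+a^-}$. Each replacement needs at most two changes of a single site. Apply Proposition 3.2(ii) to the positive and negative parts of the rescaled coefficients. The total change in expectation is

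$$O\big(h^{-1}(\beta h\theta_e+\xi)\big)=O(\beta\theta_e+\beta^3\xi).$$

After the replacements these terms add up to $J_1(S_{a^+a^-}-2S_{aa^+})-J_2S_{a^+a^-}$. By Proposition 3.2(i), its expectation on the present event is $O(\theta_e+\xi)$. So Case 1 contributes no more than the right side of (4.8).

In the remaining cases $N\ge2$. By Proposition 3.1 they have probability $O(\beta h+\xi)$, so the bounded term $(\psi^2)'(M)$ contributes $O(T+\xi)$. We need only bound $\langle A^2M\rangle$.

*Case 2: $e$ is uncut, $N=2$, and both of these pins are leading.* Let them be $i$ and $j$, at sites $a_i$ and $a_j$. They have a common sign $\varphi$. We have $A^2M=A^2f$ with $f=\max(z_i,z_j)$.

Let $W$ consist of the sites, other than $a_i$ and $a_j$, that lie in the row of one of these pins and within $2h$ of it. Then $|W|\le8k$. No site of $W$ holds a pin of $e$, since all have $z\ge M-6h$. We can write

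$$Af=\sum_pb(p)(\varphi-\varphi_p),$$

$$b(p)=v(a_i,p)\big[\max(z_p,z_j)-f\big]+v(a_j,p)\big[\max(z_i,z_p)-f\big].$$

The terms with $p\in\{a_i,a_j\}$ vanish because the two signs agree. The coefficients $b(p)$ depend only on $a_i,a_j$ and are $O(1/k)$. The function

$$u\mapsto\max(z_i+u,z_j)+\max(z_i,z_j+u)-u$$

is even. Since $\kappa$ is odd and $\sum_uu\kappa(u)=1$, it follows that

$$\sum_pb(p)=\psi(M(x))+O(\beta h), \tag{4.10}$$

both at $x$ and after any one exchange occurring in $A$.

Exchanges that move neither pin contribute

$$2\sum_{p\ne q\in W}b(p)v(p,q)(1-S_{pq})$$

to $\langle A^2f\rangle$. When $b(p)\ne0$ we have $\sum_{q\in W}v(p,q)=V(z_p)+O(1/(kh))=O(\beta)$. So the part without $S$ is $O(\beta)$.

The exchange of the two pins has $F=0$. By (4.10), an exchange of one pin with a site $p\in W$ changes $Af$ by

$$O(\beta h+1/k)\,\varphi+\sum_{q\in W}O(1/k)\,\varphi_q,$$

with coefficients that do not depend on the signs. There are at most $4k$ such exchanges, and each has $F=O(1/(kh))\,(\varphi-\varphi_p)$. Average over the signs, and use $1/(kh)\le\beta$ for the first term and for the term $q=p$. Altogether,

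$$|\langle A^2f\rangle|\le C\beta+\frac Ch\Big(\frac1k\sum_{q\in W}S_{a_iq}+\frac1{k^2}\sum_{p\ne q\in W}S_{pq}\Big).$$

By Propositions 3.1 and 3.2(i), the expectation of this on the present event is at most

$$C(\beta+\theta/h)(\beta h+\xi)+C\xi/h\le C(T+\beta\theta+\beta^3\xi).$$

*Case 3: all other placements in $R$.* Here either $N\ge3$, or $N=2$ and $e$ is cut. Hence

$$N^2\le5(N-1)(N-2)+4(N-1)1\{e\text{ is cut}\}.$$

By Propositions 4.1 and 3.1, the contribution is at most

$$C\big(\beta^2h+\beta\,1\{e\text{ is cut}\}+|e|\xi/h\big).$$

By (3.1), this is within the bound (4.8). □

### 4.4 The Cost of a Nearly Balanced Distribution

**Theorem 4.1.** Let the netlist have a $(\delta,\eta)$-partition, and let $0<\beta=1/T\le s^{1/5}$. Every distribution $\nu$ on placements satisfies

$$\mathbb E_\nu c\le Cn\Big[\frac{\log(2+\beta)}{1+\beta}+\beta\eta+\beta^{D+1}\delta+\beta^3\xi_T(\nu)\Big]. \tag{4.11}$$

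*Proof.* If $\beta<C_0$, or if $\beta\ge C_0$ and $\theta>1$, the claim follows from $c\le Dn/2$. Otherwise the preceding propositions apply.

Exchanges within a row change only $c^{(1)}$, so $A^2c=A^2c^{(1)}$. Apply Proposition 4.3 to both ends of each net, and sum with the weights $w_e$. Recall that $(\psi^2)'$ is bounded and equals $1-2z$ on $[4T,1-4T]$. By (2.1), the nets with a pin outside this range have total weight $O(nT)$. Also $\sum_ew_e\theta_e\le n(\theta+\eta)$. Therefore

$$\mathbb E\langle A^2c\rangle=-2\,\mathbb Ec^{(1)}+O\big(n(T+\beta\theta+\beta\eta+\beta^3\xi)\big).$$

Averaging Proposition 4.2 over the signs now bounds $\mathbb Ec^{(1)}$ by the right side of (4.11). The other coordinates are treated in the same way. □

## 5. Finite-Time Behavior of the Mean Cost

We now show that the laws produced by the annealer are nearly balanced on average over time, and we sum (4.11) along the schedule.

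### 5.1 Free Energy and Dissipation

Let $\operatorname{Ent}(\nu)\ge0$ be the relative entropy of $\nu$ with respect to the uniform law. Define

$$\Phi_m=\beta_m\mathbb E_{\nu_m}c+\operatorname{Ent}(\nu_m),\qquad \omega_m=\mathrm{KL}(\nu_m\|\pi_m)-\mathrm{KL}(\nu_{m+1}\|\pi_m).$$

From these definitions,

$$\Phi_{m+1}=\Phi_m-\omega_m+(\beta_{m+1}-\beta_m)\,\mathbb E_{\nu_{m+1}}c. \tag{5.1}$$

**Proposition 5.1.**

(i) We have $\omega_m\ge0$, and $\bar\nu_m=(\nu_m+\nu_{m+1})/2$ satisfies $\xi_{T_m}(\bar\nu_m)\le Cn^2\sqrt{\omega_m}$.

(ii) For all $m'\ge m$, we have $\mathbb E\,c(X_{m'})\le T_m\Phi_m$.

*Proof.* Consider the two laws $\nu_m(x)P_m(x,x')$ and $\nu_{m+1}(x')P_m(x',x)$ on pairs $(x,x')$. By reversibility, the relative entropy of the first with respect to the second is $\omega_m$. So $\omega_m\ge0$, and by Pinsker's inequality their $L^1$ distance is at most $\sqrt{2\omega_m}$. Interchanging $x$ and $x'$ and averaging the two bounds gives

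$$\sum_{x,x'}\big|\bar\nu_m(x)P_m(x,x')-\bar\nu_m(x')P_m(x',x)\big|\le\sqrt{2\omega_m}.$$

For short $\tau$, (2.3) gives $P_m(\tau x,x)\ge n^{-2}e^{-2D}$. Dividing the term with $x'=\tau x$ by $P_m(\tau x,x)$ proves (i).

The quantity $T_m\Phi_m=\mathbb E_{\nu_m}c+T_m\operatorname{Ent}(\nu_m)$ is at least the mean cost. A transition lowers it by $T_m\omega_m$, and a decrease of temperature cannot raise it. This proves (ii). □

### 5.2 Final Results

**Theorem 5.1.** Assume (2.1) and (2.3), and let the netlist have a $(\delta,\eta)$-partition. Let $n^{-1/(5D)}\le T\le1$, let the schedule be slow down to $T$, and let $X_0$ be uniform. At every time $m$ with $T_m\le T$,

$$\mathbb E\,c(X_m)\le Cn\Big[T\log^2\frac2T+\frac\eta T+\frac\delta{T^{D+1}}\Big]. \tag{5.2}$$

For an arbitrary initial placement, the same bound holds with $nT\log n$ added.

*Proof.* Let $\beta=1/T$, and let $m_*$ be the first time with $\beta_{m_*}\ge\beta$. Put $d_j=\beta_{j+1}-\beta_j$. All sums below are over $j<m_*$. We have

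$$d_j\le n^{-7},\qquad \sum_jd_j\le2\beta,\qquad \sum_j\frac{d_j}{1+\beta_j}\le C\log(2\beta).$$

Since $c\ge0$, we have $\mathbb E_{\nu_{j+1}}c\le2\,\mathbb E_{\bar\nu_j}c$. Apply Theorem 4.1 to $\bar\nu_j$ at temperature $T_j$, use Proposition 5.1(i), and sum (5.1). This gives

$$\Phi_{m_*}\le\Phi_0+Cn\big[\log^2(2\beta)+\beta^2\eta+\beta^{D+2}\delta\big]+\sum_j\big(Cn^3\beta^3d_j\sqrt{\omega_j}-\omega_j\big).$$

Maximizing each term over $\omega_j$ bounds the last sum by

$$Cn^6\beta^6\sum_jd_j^2\le C\beta^7/n\le Cn,$$

because $\beta\le n^{1/5}$. Also $\Phi_0\le Dn/2+\operatorname{Ent}(\nu_0)$. Here $\operatorname{Ent}(\nu_0)$ is zero for a uniform start and at most $n\log n$ for any start. Proposition 5.1(ii) and $T_{m_*}\le T$ complete the proof. □

A good placement supplies a good partition, and this gives the main result.

**Theorem 5.2.** Assume (2.1) and (2.3). Let the least cost be $\varepsilon n$, and let

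$$\max\{\varepsilon^{D/(3D+2)},\,n^{-1/(5D)}\}\le T\le1.$$

If $X_0$ is uniform and the schedule is slow down to $T$, then at every time $m$ with $T_m\le T$,

$$\mathbb E\,c(X_m)\le C\,nT\log^2(2/T).$$

In particular, (1.2) holds for the schedule $\beta_m=1+mn^{-7}$.

*Proof.* Let $l=\lceil sT^{1+2/D}\rceil$. Since $sT^{1+2/D}\ge sT^3\ge1$, we have $l\le2sT^{1+2/D}$. Divide the grid into boxes with $l$ sites on a side, using a uniformly random offset in each coordinate. Take as modules the contents of the boxes in an optimal placement. Then we may take $\delta=2^DT^{D+2}$.

A net that spans $j$ grid steps in some direction is cut in that direction with probability at most $j/l$. The expected weight of the cut nets is therefore at most $(s/l)\varepsilon n$. So some offset gives

$$\eta\le\varepsilon T^{-1-2/D}\le T^2.$$

The last two terms in the brackets of (5.2) are now $O(T)$. □

### 5.3 Deep Local Minima

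Theorem 5.2 is not explained by an absence of bad local minima.

**Proposition 5.2.** Let $D=1$ and $n=Kl$, with $K$ even and $l$ divisible by 4. There is a netlist of two-pin nets satisfying (2.1), with $\varepsilon\le1/(2K)$, and a placement $x^0$ with the following properties.

(i) Its cost is at least $n/128$.

(ii) No rearrangement of at most $l/4$ cells improves it.

(iii) Every sequence of exchanges from $x^0$ to a cheaper placement passes through a cost of at least $c(x^0)+n/(256K^2)$.

*Proof.* Divide the cells $1,\dots,n$ into $K$ consecutive groups of size $l$. Join every two cells of a group by a net of weight $1/(2l)$. For $i\le n/2$, join $i$ to $i+n/2$ by a *long* net of weight $1/32$. Let $x^0$ put cell $i$ on the $i$-th site. The long nets then cost $n/128$. If instead the joined groups are placed side by side, every net has length at most $1/K$, so $\varepsilon\le1/(2K)$.

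Call a cell *high* if its index exceeds $n/2$. Suppose that $x$ has $u\le l/4$ high cells in the left half. We show that

$$c(x)\ge c(x^0)+u^2/(16n). \tag{5.3}$$

This gives (ii). It also gives (iii), since an exchange changes $u$ by at most one.

The cost is $1/n$ times the sum over $t$ of the weight of the nets crossing the gap after site $t$. For an integer $t$ put $B(t)=j(l-j)$, where $0\le j\le l$ and $j\equiv t\pmod l$. The function $B$ is subadditive, and a group with $j$ cells to the left of a gap has $B(j)$ nets crossing it.

For $t\le n/2$, let $u_t\le u$ be the number of high cells on the first $t$ sites. Compared with $x^0$, the number of group nets crossing gap $t$ is larger by at least

$$B(u_t)+B(t-u_t)-B(t)\ge0.$$

If $t\equiv j\pmod l$ with $l/2\le j\le l$, this expression equals $2u_t(j-u_t)\ge lu_t/2$. Since $u_t$ is nondecreasing, these gaps carry at least half of $\sum_tu_t$, whether the sum is over $1\le t\le n/2$ or over $0\le t<n/2$. So the group nets add a crossing weight of at least $\frac18\sum_tu_t$.

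At least $t-2u_t$ long nets cross gap $t$, against $t$ in $x^0$. So the long nets save at most $\frac1{16}\sum_tu_t$.

Use the first range of $t$ for the left half, and the mirror image of the second range for the right half. Since $u_t\ge u-(n/2-t)$, the two sums of $u_t$ total at least $u(u+1)/2+u(u-1)/2=u^2$. This proves (5.3). □

### 5.4 Discussion

The three terms of (5.2) have distinct origins. The first is the thermal length of a wire, and it falls with the temperature. The second measures how strongly the cut nets resist the sliding of modules. The third measures how hard it is for modules to pass through each other. These last two grow as the temperature falls. A slow schedule passes through the best compromise without knowing where it lies, and Proposition 5.1(ii) preserves the resulting bound under all further cooling.

The logarithmic schedule is covered as well. Take the formula in (1.1) with $m_0=n^7$ and $\gamma=8\log n$. This schedule is slow down to every $T$, and it reaches $T$ within $n^{8/T}$ moves. For fixed $\varepsilon>0$ this yields Theorem 5.2 in polynomial time. By contrast, on the netlists of Proposition 5.2 with fixed $K\ge128$, convergence to the exact optimum requires $\gamma$ to be at least of order $n$ [4].

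Theorem 5.1 applies directly to netlists with a Rent exponent $\mu<1$, in the following sense. Suppose that, for every $l$, the netlist can be divided into modules of at most $l$ cells with cut weight at most a fixed multiple of $nl^{\mu-1}$. For $D=2$, the choice $l=nT^4$ bounds the mean cost by a constant multiple of

$$n^{1-\alpha}\log^2n,\qquad \alpha=\min\Big\{\frac{1-\mu}{6-4\mu},\frac1{10}\Big\}.$$

Our results concern what the annealer itself achieves. For two-pin nets, algorithms based on linear programming have polylogarithmic approximation ratios [19], which is better than (1.2) when $\varepsilon$ is very small. For bounds independent of $n$, some loss in the exponent is expected of every efficient algorithm. Under the Small-Set Expansion Hypothesis, it is hard to distinguish graphs with a linear arrangement of mean relative edge length $\varepsilon$ from graphs that require order $\sqrt\varepsilon$ [20].

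## 6. Concluding Remarks

For equal cells on a grid, with the net weight at each cell at most 1, we have bounded the mean wire length that pair-exchange annealing reaches in polynomial time in terms of the optimum. The bound rests on two facts. A slowly cooled chain is nearly balanced on average over time. At a suitable temperature, a nearly balanced distribution has small mean wire length whenever the netlist divides into small, weakly connected modules.

Three questions remain open.

1. What is the best exponent of $\varepsilon$? We obtain $1/5$ on the line and $1/4$ in the plane, up to logarithms. Can annealing attain $1/2$?
2. How far can the number of moves be reduced? We have not tried to optimize the exponent 7 in Definition 2.1.
3. Does the result extend to cells of unequal size, to fixed pads, and to costs that include congestion?
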